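\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Pb}{\overline{\Phi}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gs}{\mathcal{G}^{\mathrm{st}}}
\newenvironment{pf}[1]{\begin{proof}[\textbf{\upshape Proof of #1.}]}{\end{proof}}

\title{\textbf{Sharp Correlation Thresholds for the Vanishing of the FWER of Stepwise Multiple Testing Procedures}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Step-down procedures that are valid under arbitrary dependence can be very conservative for correlated normal statistics. Dey proved that their familywise error rate (FWER) tends to zero as the number $n$ of hypotheses grows, provided that the correlations stay above a positive constant and the means are bounded. We find how little correlation is really needed. Suppose each statistic has correlation at least $\delta_n$ in absolute value with $m_n\le n/2$ of the statistics, where $\sup\delta_n<1$ and the other correlations are arbitrary. This forces the FWER to vanish if and only if $\delta_n\sqrt{\log n}-\sqrt{\log(n/m_n)}\to\infty$. For stationary statistics the exact condition is $\sqrt{\delta_n\log n}-\sqrt{\log(n/m_n)}\to\infty$. Sufficiency comes from a single criterion for arbitrary correlation matrices, based on a new tail inequality for Gaussian maxima. The means need not be bounded. We also extend the zero limits of Hochberg's and Hommel's procedures to general correlation structures, and we locate the exact threshold at which the power vanishes, which differs from the threshold for the FWER.
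\end{abstract}

\section{Introduction}

In large testing problems the dependence is seldom uniform. A gene is co-expressed with the members of its own pathways and has little to do with most other genes. Measurements taken over time can have correlations that change sign with the lag. It is natural to ask how much dependence of this kind it takes before the classical procedures use only a negligible part of their error budget.

For equicorrelated normal statistics, Das and Bhandari \cite{DasB} bounded the limiting FWER of Bonferroni's method, and Dey and Bhandari \cite{DeyB} showed that the limit is zero. Dey \cite{Dey} proved a universal version: every step-down procedure valid under arbitrary dependence has limiting FWER zero when $\liminf\rho_{ij}>0$ and the means are bounded. He also treated Hochberg's and Hommel's procedures under equicorrelation and asked about general correlations. His later paper \cite{Dey2} considers elliptically contoured distributions under the same assumptions on the correlations and the means. The arguments for general matrices rest on an entrywise comparison with an equicorrelated matrix, so they need essentially all correlations to be positive. At the other extreme, Datta and Dey \cite{DD} obtain nonzero limits under weak dependence.

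Related questions arise in extreme value theory. The scale $1/\log n$ for correlations goes back to Berman \cite{Berman} and to Mittal and Ylvisaker \cite{MY}. Gao and Stoev \cite{GS} use the number of large entries in each row to characterize when the maxima over all large subsets behave, to first order, as under independence. Chatterjee \cite{Chat} studies fields whose maximum is nearly as large as under independence by means of the sum $\sum_{i,j}n^{-2/(1+\rho_{ij})}$. Heiny et al.\ \cite{Heiny} examine when the Gumbel approximation survives in a sparsely equicorrelated field.

Here we replace the hypothesis $\liminf\rho_{ij}>0$ by a spectral condition on the entrywise powers of the correlation matrix. The correlations may have either sign, they may tend to zero, and all but a polynomially small fraction of them may equal zero. For fixed $\delta$, it is enough that every row has $n^{1-\delta^2}\exp(\omega_n\sqrt{\log n})$ entries of modulus at least $\delta$, for some $\omega_n\to\infty$. For stationary statistics the exponent $1-\delta^2$ improves to $1-\delta$. In both cases the conclusion can fail when $\omega_n$ is bounded. If a positive fraction of the hypotheses are true, we need no assumption on the remaining means.

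Section 2 fixes the framework and recalls the results we use. Section 3 proves the general criterion for step-down procedures, and Section 4 derives the exact thresholds. Section 5 deals with Hochberg's and Hommel's procedures, Section 6 with power and rates of convergence, and Section 7 with the questions that remain.

\section{Preliminaries}

\subsection{Testing Framework}

We observe $X_i=\mu_i+Z_i$ for $i\in[n]=\{1,\dots,n\}$, where $Z\sim N_n(0,\Sigma_n)$ and $\mu_i\ge0$. Here $\Sigma_n=(\rho_{ij})$ is any correlation matrix, possibly singular. The means and the correlations may change with $n$. We test $H_{0i}:\mu_i=0$ against $H_{1i}:\mu_i>0$ with the $p$-values $P_i=\Pb(X_i)$, where $\Pb=1-\Phi$. Their order statistics are $P_{(1)}\le\dots\le P_{(n)}$.

For a multiple testing procedure (MTP) $T$, let $R_n(T)$ count the rejections and $V_n(T)$ the false rejections. Then
\[
FWER_T(n,\alpha,\Sigma_n)=\PP(V_n(T)\ge1),
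\]
and $AnyPwr_T$ is the probability of rejecting at least one false null hypothesis.

We write $L=\log n$, $\mu^\star=\max_i\mu_i$ and $c_{a,n}=\Phi^{-1}(1-a/n)$. For fixed $a>0$, Mills' ratio gives $c_{a,n}^2/2=L-\frac12\log L+O(1)$. Hence, for large $n$,
\begin{equation}\label{eq:c}
L-\log L\le c_{a,n}^2/2\le L,\qquad\text{and}\qquad c_{a,n}-\sqrt{2L}\to0 .
\end{equation}

\subsection{Step-down Procedures}

A step-down MTP with cutoffs $u_1\le\dots\le u_n$ rejects the hypotheses with the $R$ smallest $p$-values, where $R\ge0$ is the largest integer such that $P_{(j)}\le u_j$ for all $j\le R$. Gordon and Salzman \cite{Gordon} showed that if such a procedure controls the FWER at level $\alpha\in(0,1)$ under every joint distribution of the $p$-values, then
\begin{equation}\label{eq:cut}
u_i\le\frac{\alpha}{n-i+1},\qquad 1\le i\le n .
\end{equation}
By a \emph{level $\alpha$ step-down MTP} we mean one that satisfies \eqref{eq:cut}. Holm's procedure \cite{Holm} is the case of equality. The result to be improved is the following.

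\begin{theorem}[Dey \cite{Dey}]\label{thm:dey}
If $\liminf\rho_{ij}>0$ and the means are bounded, then $FWER_T(n,\alpha,\Sigma_n)\to0$ for every level $\alpha$ step-down MTP $T$.
\end{theorem}

\subsection{Gaussian Tools}

We use three standard facts.
\begin{enumerate}
\item Slepian's inequality \cite{Slepian}. If $Y,Y'$ are centered normal vectors with unit variances and $\operatorname{Corr}(Y_i,Y_j)\le\operatorname{Corr}(Y_i',Y_j')$ for all $i,j$, then $\PP(Y_i\le a_i\ \forall i)\le\PP(Y_i'\le a_i\ \forall i)$ for all real $a_i$.
\item Gaussian concentration \cite[Theorem 5.6]{BLM}. If $g$ is a standard normal vector and $F$ is $\lambda$-Lipschitz, then $\PP(F(g)<\EE F(g)-\lambda y)\le e^{-y^2/2}$ for $y\ge0$.
\item The maximum of $N$ independent standard normal variables is $\sqrt{2\log N}+o_{\PP}(1)$ as $N\to\infty$.
\end{enumerate}

\section{Limiting FWER of Step-down Procedures}

\subsection{The General Criterion}

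For an integer $k\ge1$ and a nonempty set $B\subset[n]$, define
\[
\kappa_k(B)=\min_p\ \lambda_{\max}\Big(\big(\sqrt{p_ip_j}\,\rho_{ij}^k\big)_{i,j}\Big),
\qquad
J_k(B)=\frac1{\sqrt k}\log\frac{\kappa_k(B)\,L^k}{k!},
\]
where $p$ ranges over the probability vectors supported on $B$. Lemma \ref{lem:kappa} below bounds $\kappa_k$ by simple row sums. Our assumptions on the correlations and the means are as follows.
\begin{itemize}
\item[(C)] There are sets $B_n\subset[n]$ and integers $k_n\ge 1$ with $|B_n|/n\to1$ and $J_{k_n}(B_n)\to\infty$.
\item[(M)] There are $\eta>0$ and $\omega_n\to\infty$ such that, for large $n$, at least $\eta n$ of the means are at most $\sqrt{2L}-\omega_n$.
\end{itemize}

\begin{definition}
The sequence $(\Sigma_n)$ has the \emph{universal zero property} if
\[
\lim_{n\to\infty}FWER_T(n,\alpha,\Sigma_n)=0
\]
for every $\alpha\in(0,1)$, every level $\alpha$ step-down MTP $T$, and every configuration of true and false null hypotheses whose means satisfy (M).
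\end{definition}

\begin{theorem}\label{thm:main}
Every sequence of correlation matrices satisfying \textup{(C)} has the universal zero property.
\end{theorem}

We first explain how to check (C). The matrix $K=(\rho_{ij}^k)$ is positive semidefinite by Schur's product theorem. If $D=\operatorname{diag}(p)$, the matrices $D^{1/2}KD^{1/2}$ and $K^{1/2}DK^{1/2}$ have the same eigenvalues and have trace one. Thus $0<\kappa_k(B)\le1$ and
\begin{equation}\label{eq:var}
\kappa_k(B)=\min_p\ \max_{w\in\mathbb R^n:\ w^\top Kw>0}\ \frac{\sum_ip_i(Kw)_i^2}{w^\top Kw}.
\end{equation}
Put $M_k=n^{-2}\sum_{i,j}\rho_{ij}^k$. We call $\Sigma_n$ \emph{$\beta$-balanced} if, for every even $k$, every row sum of $K$ is at least $\beta$ times the average row sum $nM_k$.

\begin{lemma}\label{lem:kappa}
\begin{enumerate}
\item[(i)] If $\rho_{ij}\ge\delta>0$ for all $i,j\in B$, then $\kappa_k(B)\ge\delta^k$.
\item[(ii)] For every correlation matrix, $\kappa_k(B)\ge\min_{i\in B}n^{-1}\sum_{j=1}^n\rho_{ij}^{2k}$.
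\item[(iii)] If $\Sigma_n$ is $\beta$-balanced and $k$ is even, then $\kappa_k([n])\ge\beta^2M_k$.
\item[(iv)] If $\Sigma_n$ is stationary, that is, $\rho_{ij}=\varrho_{|i-j|}$, then it is $\frac14$-balanced.
\end{enumerate}
\end{lemma}

\begin{pf}{Lemma \ref{lem:kappa}}
For (i), the unit vector $(\sqrt{p_i})$ has Rayleigh quotient $\sum_{i,j}p_ip_j\rho_{ij}^k\ge\delta^k$. For (ii), the $j$th coordinate vector gives the value $\sum_ip_i\rho_{ij}^{2k}$ in \eqref{eq:var}, and we average over $j$. For (iii), the vector $w=\mathbf 1$ gives at least $(\beta nM_k)^2/(n^2M_k)$.

For (iv), let $k$ be even and put $s=\sum_{t=0}^{\lfloor n/2\rfloor}\varrho_t^k$. Each row contains all the lags $0,\dots,\lfloor n/2\rfloor$, so each row sum of $K$ is at least $s$. Split $[n]$ into intervals $I_1,I_2$ of size at most $\lceil n/2\rceil$. Then $\mathbf 1_{I_l}^\top K\mathbf 1_{I_l}\le2s|I_l|$. Since $K$ is positive semidefinite,
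\[
\mathbf 1^\top K\mathbf 1\le2\big(\mathbf 1_{I_1}^\top K\mathbf 1_{I_1}+\mathbf 1_{I_2}^\top K\mathbf 1_{I_2}\big)\le4sn .\qedhere
\]
\end{pf}

Under the hypothesis of Theorem \ref{thm:dey}, all correlations exceed some $\delta>0$ once finitely many indices are removed. Part (i) gives $J_1\ge\log(\delta L)\to\infty$, so Theorem \ref{thm:main} contains Theorem \ref{thm:dey}.

\subsection{A Tail Inequality for the Maximum}

The next result takes the place of the comparison with an equicorrelated vector.

\begin{theorem}\label{thm:tail}
For every correlation matrix, every nonempty $B\subset[n]$, every integer $k\ge1$, and all $\tau>0$ and $y\ge0$,
\[
\PP\Big(\max_{i\in B}Z_i\ge\tau\Big)\le n\Pb(\tau)\,e^{-y^2/2}+\frac{2\,k!}{\kappa_k(B)}\Big(\frac2{\tau^2}\Big)^k e^{2y\sqrt k}.
\]
\end{theorem}

We shall build a statistic that has a small mean but is very likely to be large whenever some $Z_i\ge\tau$. It comes from a polynomial evaluated at a complex normal vector, as in Bargmann's space \cite{Barg}. Polynomials of the form below are familiar from the low-degree likelihood ratio \cite{KWB}, and the comparison of successive derivatives of a Gaussian polynomial appears in work on threshold functions \cite{KM}.

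\begin{pf}{Theorem \ref{thm:tail}}
Choose unit vectors $v_1,\dots,v_n\in\mathbb R^n$ with $v_i\cdot v_j=\rho_{ij}$, and extend the dot product bilinearly to $\mathbb C^n$. Let $g,g'$ be independent standard normal vectors in $\mathbb R^n$. We may assume $Z_i=v_i\cdot g$. Set $G=g+\mathrm ig'$ and $\zeta_i=v_i\cdot G$, so that $\operatorname{Re}\zeta_i=Z_i$.

Let $K=(\rho_{ij}^k)$ and fix $w\in\mathbb R^n$ with $Q=w^\top Kw>0$. For $z\in\mathbb C^n$ define
\[
f(z)=\sum_{j=1}^nw_j(v_j\cdot z)^k,\qquad S(z)=\sum_{l=0}^kk^{-l}\|\nabla^lf(z)\|^2 .
\]
Here $\nabla^lf(z)=(k)_l\sum_jw_j(v_j\cdot z)^{k-l}v_j^{\otimes l}$ is the tensor of $l$th complex derivatives, $(k)_l=k!/(k-l)!$, and $\|\cdot\|$ is the Euclidean norm. Note that $f(v_i)=(Kw)_i$ and $S\ge|f|^2$. Also $S>0$ everywhere, because $\|\nabla^kf\|^2=(k!)^2Q$.

\medskip
\noindent\emph{Step 1: the mean of $S(G)$.} We have $\EE\zeta_i\zeta_j=0$ and $\EE\zeta_i\bar\zeta_j=2\rho_{ij}$. Wick's formula gives $\EE\zeta_i^q\bar\zeta_j^{\,q}=q!(2\rho_{ij})^q$ for each integer $q\ge0$. Therefore
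\[
\EE\|\nabla^lf(G)\|^2=(k)_l^2\sum_{i,j}w_iw_j\rho_{ij}^l\,(k-l)!\,(2\rho_{ij})^{k-l}=2^{k-l}k!\,(k)_l\,Q .
\]
As $(k)_l\le k^l$, summation over $l$ yields
\begin{equation}\label{eq:mean}
\EE S(G)\le2^{k+1}k!\,Q .
\end{equation}

\noindent\emph{Step 2: $\log S$ is Lipschitz.} Put $a_l=k^{-l/2}\|\nabla^lf(z)\|$, so that $S(z)=\sum_la_l^2$. Let $h\in\mathbb C^n$ be a unit vector. By the Cauchy--Schwarz inequality, the derivative of $\nabla^lf$ in the direction $h$ has norm at most $\|\nabla^{l+1}f\|$. Since $\nabla^{k+1}f=0$, we get, for real $t$,
\[
\Big|\frac{d}{dt}S(z+th)\big|_{t=0}\Big|\le2\sqrt k\sum_{l=0}^{k-1}a_la_{l+1}\le2\sqrt k\,S(z).
\]
Hence $\log S$ is $2\sqrt k$-Lipschitz on $\mathbb C^n\cong\mathbb R^{2n}$.

\medskip
\noindent\emph{Step 3: an exceedance makes $S$ large.} Let $t_i=\tau^{2k}(Kw)_i^2e^{-2y\sqrt k}$. We claim that
\begin{equation}\label{eq:exceed}
\PP\big(Z_i\ge\tau,\ S(G)<t_i\big)\le\Pb(\tau)e^{-y^2/2}.
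\end{equation}
This is trivial if $(Kw)_i=0$, so assume otherwise. Write $G=\zeta_iv_i+W$. The vector $W$ is independent of $\zeta_i$ and is standard normal in $\{z:v_i\cdot z=0\}$, regarded as a real Euclidean space. In particular $e^{\mathrm i\theta}W$ has the law of $W$ for every real $\theta$.

Fix $\zeta\in\mathbb C$ with $\operatorname{Re}\zeta\ge\tau$. The logarithm of the modulus of the polynomial $s\mapsto f(\zeta v_i+sW)$ is subharmonic on $\mathbb C$, and $f$ is homogeneous of degree $k$. Thus
\begin{align*}
\frac1{2\pi}\int_0^{2\pi}\log S(\zeta v_i+e^{\mathrm i\theta}W)\,d\theta
&\ge\frac1{2\pi}\int_0^{2\pi}\log|f(\zeta v_i+e^{\mathrm i\theta}W)|^2\,d\theta\\
&\ge\log|f(\zeta v_i)|^2\ \ge\ \log\big(\tau^{2k}(Kw)_i^2\big).
\end{align*}
By Step 2 we may take expectations and apply Fubini's theorem. This gives
\[
\EE\log S(\zeta v_i+W)\ge\log t_i+2y\sqrt k .
\]
Gaussian concentration and Step 2 now show that $\PP(S(\zeta v_i+W)<t_i)\le e^{-y^2/2}$. Integrating over the law of $\zeta_i$ proves \eqref{eq:exceed}.

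\medskip
\noindent\emph{Step 4: summation.} For $i\in B$, let $E_i$ be the event that $i$ is the smallest index in $B$ with $Z_i\ge\tau$. Put
\[
q_i=\big(\PP(E_i)-\Pb(\tau)e^{-y^2/2}\big)_+ .
\]
By \eqref{eq:exceed}, $\PP(E_i\cap\{S(G)\ge t_i\})\ge q_i$. The events $E_i$ are disjoint, so $\sum_{i\in B}q_it_i\le\EE S(G)$. Together with \eqref{eq:mean}, this gives
\[
\frac{\sum_{i\in B}q_i(Kw)_i^2}{w^\top Kw}\le2\,k!\Big(\frac2{\tau^2}\Big)^ke^{2y\sqrt k}.
\]
The numbers $q_i$ do not depend on $w$. By \eqref{eq:var}, the maximum of the left side over $w$ is at least $\kappa_k(B)\sum_iq_i$. The theorem follows because $\sum_i\PP(E_i)\le\sum_iq_i+n\Pb(\tau)e^{-y^2/2}$.
\end{pf}

\begin{corollary}\label{cor:tail}
For each $a>0$ there is $n_0(a)$ with the following property. If $n\ge n_0(a)$, $J=J_k(B)\ge6$ and $0\le t\le J^2/(100\sqrt L)$, then
\[
\PP\Big(\max_{i\in B}Z_i\ge c_{a,n}-t\Big)\le a\,e^{-J^2/64}+2e^{-J\sqrt k/4}.
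\]
\end{corollary}

\begin{pf}{Corollary \ref{cor:tail}}
From $\kappa_k\le1$ and $k!\ge(k/e)^k$ we get $J\le\sqrt k\log(eL/k)\le2\sqrt{L/e}\le\frac54\sqrt L$. Hence $k<eL$ and $t\le J/80\le\sqrt L/64$. Write $c=c_{a,n}$ and apply Theorem \ref{thm:tail} with $\tau=c-t$ and $y=J/4$. For large $n$ we have $\tau\ge c/2$ and $c+1\le\frac32\sqrt L$.

The normal hazard rate satisfies $\phi(x)/\Pb(x)\le x+1$ for $x\ge0$. So the first term is at most
\[
a\exp\big((c+1)t-J^2/32\big)\le a\exp\big(0.015J^2-J^2/32\big)\le ae^{-J^2/64}.
\]
For the second term, \eqref{eq:c} and $k<eL$ give, for large $n$,
\[
k\log\frac{2L}{c^2}\le\frac{2k\log L}{L}\le\sqrt k,\qquad
2k\log\frac c\tau\le\frac{4kt}c\le5t\sqrt k .
\]
That term is therefore at most $2\exp\{-\sqrt k\,(J/2-1-5t)\}$. Finally, $J/2-1-5t\ge7J/16-1\ge J/4$.
\end{pf}

\subsection{Proof of the Criterion and First Consequences}

\begin{pf}{Theorem \ref{thm:main}}
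Use Corollary \ref{cor:tail} with $t=0$ on $B_n$, and the union bound on the $o(n)$ other indices. This shows that
\begin{equation}\label{eq:Z}
\PP\Big(\max_{i\le n}Z_i\ge c_{a,n}\Big)\to0\qquad\text{for every fixed }a>0 .
\end{equation}
Let $I$ be the set of at least $\eta n$ indices given by (M). Put $i_0=n-\lfloor\eta n/2\rfloor$ and $a=2\alpha/\eta$. By \eqref{eq:cut}, $u_{i_0}\le a/n$.

If $R_n(T)\le i_0$, every rejected $p$-value is at most $a/n$. A false rejection then requires $\max_iZ_i\ge c_{a,n}$. If $R_n(T)>i_0$, then $P_{(i_0)}\le a/n$, so at least half of the indices in $I$ have $P_i\le a/n$. Applying Markov's inequality to the latter event, we obtain
\[
FWER_T(n,\alpha,\Sigma_n)\le\PP\Big(\max_iZ_i\ge c_{a,n}\Big)+2\Pb\big(c_{a,n}-\sqrt{2L}+\omega_n\big).
\]
Both terms tend to zero, by \eqref{eq:Z} and \eqref{eq:c}.
\end{pf}

\begin{remark}
In (M), $\omega_n$ cannot be replaced by a constant $\omega$. Let all correlations equal one, so that (C) holds. Take $\mu_1=0$ and $\mu_i=\sqrt{2L}-\omega$ for $i\ge2$. For large $n$, Holm's procedure rejects every hypothesis on the event $Z_1\ge\max\{\omega,\Phi^{-1}(1-\alpha)\}$, whose probability is a positive constant.
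\end{remark}

Lemma \ref{lem:kappa} with $k=1$ and $k=2$ already gives the following.

\begin{corollary}\label{cor:rms}
Each of the following implies \textup{(C)}, and hence the universal zero property:
\begin{enumerate}
\item[(a)] $(\log n)\min_{i,j}\rho_{ij}\to\infty$;
\item[(b)] $(\log n)\min_in^{-1}\sum_j\rho_{ij}^2\to\infty$;
\item[(c)] $\Sigma_n$ is stationary, or $\beta$-balanced for a fixed $\beta>0$, and $(\log n)\big(n^{-2}\sum_{i,j}\rho_{ij}^2\big)^{1/2}\to\infty$.
\end{enumerate}
\end{corollary}

Part (c) involves only the root mean square correlation, which Efron \cite{Efron} proposed as a summary of dependence. It requires neither positivity nor monotonicity of the autocorrelations.

The criterion also applies to scale mixtures of normals, such as the multivariate $t$.

\begin{corollary}\label{cor:mix}
Let $X_i=\mu_i+\sigma Z_i$, where $\sigma>0$ is independent of $Z$ and has a fixed law, and compute the $p$-values from the law of $\sigma Z_1$. Suppose that \textup{(C)} holds and that a fixed positive fraction of the means are bounded by a constant. Then the FWER of every level $\alpha$ step-down MTP tends to zero.
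\end{corollary}

\begin{pf}{Corollary \ref{cor:mix}}
Let $c_n^*\to\infty$ be the upper $a/n$ quantile of $\sigma Z_1$. For almost every value $s$ of $\sigma$ we have $\PP(\sigma\ge s)>0$, and $\Pb(c_n^*/s)\le a/(n\PP(\sigma\ge s))$ for large $n$. By \eqref{eq:Z} and dominated convergence, $\PP(\sigma\max_iZ_i\ge c_n^*)\to0$. Also $\PP(P_i\le a/n)\to0$ uniformly over the indices with bounded mean. The argument for Theorem \ref{thm:main} uses only these two facts.
\end{pf}

\section{Exact Correlation Thresholds}

Let $\G_n(m,\delta)$ be the class of $n\times n$ correlation matrices in which every row has at least $m$ entries of absolute value at least $\delta$, the diagonal entry included. Let $\Gs_n(m,\delta)$ consist of its stationary members.

\begin{theorem}\label{thm:sharp}
Let $1\le m_n\le n/2$ be integers, and let $\delta_n>0$ satisfy $\sup_n\delta_n<1$.
\begin{enumerate}
\item[(a)] Every sequence $\Sigma_n\in\G_n(m_n,\delta_n)$ has the universal zero property if and only if
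\[
\delta_n\sqrt{\log n}-\sqrt{\log(n/m_n)}\to\infty .
\]
\item[(b)] Every sequence $\Sigma_n\in\Gs_n(m_n,\delta_n)$ has the universal zero property if and only if
\[
\sqrt{\delta_n\log n}-\sqrt{\log(n/m_n)}\to\infty .
\]
\end{enumerate}
When the condition fails, the class contains matrices with nonnegative entries for which $\limsup_nFWER_{Holm}(n,\alpha,\Sigma_n)>0$ under the global null, for every $\alpha\in(0,1)$.
\end{theorem}

We treat the two parts together by writing
\[
r=\begin{cases}\delta_n^2&\text{for }\G_n,\\ \delta_n&\text{for }\Gs_n,\end{cases}
\qquad \ell=\log\frac n{m_n},\qquad
\Delta_n=\sqrt{rL}-\sqrt\ell=\frac{\log(m_n/n^{1-r})}{\sqrt{rL}+\sqrt\ell}.
\]
For fixed $\delta$, the condition $\Delta_n\to\infty$ says that $\log(m_n/n^{1-r})/\sqrt{\log n}\to\infty$. The exponent $1-\delta$ in (b) has an analogue in Samorodnitsky's bound on the weight distribution of linear codes that achieve capacity on the erasure channel \cite{Sam}.

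The extremal matrices are built from the two-level generalized random energy model of Derrida \cite{Derrida}, whose extremes were analyzed by Bovier and Kurkova \cite{BK}. It consists of $b$ blocks of variables
\begin{equation}\label{eq:block}
Z_{lj}=\sqrt r\,U_l+\sqrt{1-r}\,\xi_{lj},\qquad 1\le l\le b,\quad 1\le j\le N_l,
\end{equation}
where all $U_l$ and $\xi_{lj}$ are independent standard normal variables.

\begin{example}\label{ex:hub}
Take $r=\delta^2$ and $b=\lfloor n/(2m)\rfloor$. For each $l$, let $m$ coordinates of $Z$ be equal to $U_l$. Divide the remaining $n-bm\ge n/2$ coordinates as evenly as possible into the blocks \eqref{eq:block}. The correlation matrix belongs to $\G_n(m,\delta)$.
\end{example}

\begin{example}\label{ex:per}
Take $r=\delta$ and $b=\lfloor n/m\rfloor$. Let the blocks \eqref{eq:block} be the residue classes of $[n]$ modulo $b$. The correlation matrix belongs to $\Gs_n(m,\delta)$.
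\end{example}

In both examples, $n/(4m)\le b\le n/m$ and $m\le N_l\le2n/b$. We need a lower bound that is uniform in $r$ and $b$, and we obtain it by the usual truncated second moment method.

\begin{lemma}\label{lem:block}
Fix $\bar r<1$, $A\ge0$ and $\alpha\in(0,1)$. In \eqref{eq:block}, suppose that $n/2\le\sum_lN_l\le n$, $\max_lN_l\le2n/b$, $0<r\le\bar r$ and $\sqrt{rL}\le\sqrt{\log b}+A$. Then, for large $n$, $\PP(\max_{l,j}Z_{lj}\ge c_{\alpha,n})$ is at least a positive constant depending only on $\bar r$, $A$ and $\alpha$.
\end{lemma}

\begin{pf}{Lemma \ref{lem:block}}
Put $c=c_{\alpha,n}$, $x=\sqrt r\,c$ and $h=\sqrt2A$. By \eqref{eq:c}, $x\le\sqrt{2\log b}+h$, and so
\begin{equation}\label{eq:xh}
x^2/2-hx\le(x-h)_+^2/2\le\log b .
\end{equation}
Let $Y$ count the pairs $(l,j)$ with $Z_{lj}\ge c$ and $U_l\le x-h$. Given $Z_{lj}=z\in[c,c+1]$, the variable $U_l$ is $N(\sqrt r\,z,1-r)$. It is then at most $x-h$ with probability at least $\theta=\Pb\big((h+1)/\sqrt{1-\bar r}\big)$. Since $\PP(c\le Z_{lj}\le c+1)\ge\alpha/(2n)$ for large $n$, we have $\alpha\theta/4\le\EE Y\le\alpha$.

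Given a value $U_l\le x-h$, the members of block $l$ are independent. Each exceeds $c$ with probability at most $\Pb(s)$, where $s=\sqrt{1-r}\,c+h\sqrt{r/(1-r)}$. Now $s^2/2\ge c^2/2-x^2/2+hx$, and $\phi(c)/c\le2\alpha/n$ for large $n$. With \eqref{eq:xh}, this gives
\[
\Pb(s)\le\frac{\phi(s)}s\le\frac{\phi(c)}{c\sqrt{1-\bar r}}\,e^{x^2/2-hx}\le\frac{2\alpha b}{n\sqrt{1-\bar r}} .
\]
Split $\EE Y^2$ into diagonal terms, pairs from different blocks, and distinct pairs from the same block. We obtain
\[
\EE Y^2\le\EE Y\Big(1+\EE Y+\frac{2n}b\Pb(s)\Big)\le\EE Y\Big(1+\alpha+\frac{4\alpha}{\sqrt{1-\bar r}}\Big).
\]
The lemma follows from $\PP(Y\ge1)\ge(\EE Y)^2/\EE Y^2$.
\end{pf}

\begin{pf}{Theorem \ref{thm:sharp}}
Suppose that $\Delta_n\to\infty$. Use Lemma \ref{lem:kappa}(ii) in case (a), and parts (iii) and (iv) in case (b). In both cases
\[
\kappa_k([n])\ge e^{-\ell}r^k/16\qquad\text{for every even }k .
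\]
Put $x=rL$, which tends to infinity, and let $k$ be the even integer in $(x-2,x]$. The bound $k!\le e\sqrt k\,(k/e)^k$ gives $x^k/k!\ge e^{x-3}/\sqrt x$. Moreover $x-\ell=\Delta_n(\sqrt x+\sqrt\ell)\ge\Delta_n\sqrt x$. Hence, for large $n$,
\[
\sqrt k\,J_k([n])\ge\Delta_n\sqrt x-3-\tfrac12\log x-\log16\ge(\Delta_n-1)\sqrt x .
\]
As $k\le x$, it follows that
\begin{equation}\label{eq:JD}
J_k([n])\ge\Delta_n-1 .
\end{equation}
So (C) holds and Theorem \ref{thm:main} applies.

Conversely, suppose that $\Delta_n$ does not tend to infinity. Then $\Delta_n\le A'$ along a subsequence, for some $A'\ge0$. Take Example \ref{ex:hub} in case (a) and Example \ref{ex:per} in case (b). Since $\sqrt\ell\le\sqrt{\log b}+\sqrt{\log4}$, Lemma \ref{lem:block} applies along the subsequence with $A=A'+\sqrt{\log4}$. Under the global null, the FWER of Holm's procedure equals $\PP(\max_iZ_i\ge c_{\alpha,n})$. It therefore stays away from zero along the subsequence.
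\end{pf}

\begin{remark}
With $b=1$ and $r=A^2/\log n$, Lemma \ref{lem:block} shows that in parts (a) and (c) of Corollary \ref{cor:rms}, divergence cannot be replaced by any fixed lower bound.
\end{remark}

\section{Hochberg's and Hommel's Procedures}

Hochberg's procedure \cite{Hochberg} rejects the hypotheses with the $R$ smallest $p$-values, where $R$ is the largest $i$ such that $P_{(i)}\le\alpha/(n-i+1)$, and $R=0$ if there is none. Hommel's procedure \cite{Hommel} finds the largest $j$ such that $P_{(n-j+l)}>l\alpha/j$ for $l=1,\dots,j$, and rejects $H_{0i}$ when $P_i\le\alpha/j$. If there is no such $j$, it rejects all the hypotheses.

If all correlations equal one, both procedures have FWER $\alpha$ under the global null. So (C) must be supplemented by an assumption that limits nearly perfect correlation.

\begin{theorem}\label{thm:hh}
Assume \textup{(C)}. Suppose there are constants $\eta>0$, $\mu_0<\infty$ and $\rho_0\in[0,1)$ such that at least $\eta n$ of the means are at most $\mu_0$, and only $o(n^2)$ pairs $(i,j)$ have $\rho_{ij}>\rho_0$. Then, for every $\alpha\in(0,1)$,
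\[
\lim_{n\to\infty}FWER_{Hochberg}(n,\alpha,\Sigma_n)=\lim_{n\to\infty}FWER_{Hommel}(n,\alpha,\Sigma_n)=0 .
\]
\end{theorem}

This contains the zero limits obtained in \cite{Dey} for these procedures under equicorrelation.

\begin{pf}{Theorem \ref{thm:hh}}
Let $I=\{i:\mu_i\le\mu_0\}$ and $N=\#\{i\in I:P_i>\alpha\}$. If $N\ge1$, both procedures reject only hypotheses with $P_i\le\alpha/N$. Indeed, Hochberg's procedure rejects no $p$-value above $\alpha$, so $n-R\ge N$. For Hommel's procedure, the $N$ largest $p$-values exceed $\alpha$, so $j\ge N$.

Fix an integer $h\ge1$. Draw $i_1,\dots,i_h$ uniformly from $I$, independently of each other and of the data. With $z=\Phi^{-1}(1-\alpha)-\mu_0$, we have
\[
\EE\big(1-N/|I|\big)^h=\PP(P_{i_l}\le\alpha\ \forall l)\le\PP(Z_{i_l}\ge z\ \forall l).
\]
With probability $1-o(1)$, the drawn indices have pairwise correlations at most $\rho_0$. Slepian's inequality, applied to $-Z$, bounds the right side by $\varepsilon_h+o(1)$, where
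\[
\varepsilon_h=\EE\bigg[\Pb\Big(\frac{z-\sqrt{\rho_0}\,U}{\sqrt{1-\rho_0}}\Big)^h\bigg],\qquad U\sim N(0,1).
\]
Since $(1-\frac1{2h})^h\ge\frac12$, Markov's inequality gives $\PP(N\le|I|/(2h))\le2\varepsilon_h+o(1)$. Outside this event, a false rejection requires $\max_iZ_i\ge c_{a,n}$ with $a=2h\alpha/\eta$. By \eqref{eq:Z}, the upper limit of either FWER is at most $2\varepsilon_h$. Finally, $\varepsilon_h\to0$ as $h\to\infty$, by dominated convergence.
\end{pf}

\section{Power Analysis}

In \cite{Dey} the FWER is bounded by $\PP(R_n(T)\ge1)$, so the FWER and the power vanish together. Our inequality also controls this probability. A level $\alpha$ step-down MTP rejects nothing unless $\max_iZ_i\ge c_{\alpha,n}-\mu^\star$. By Corollary \ref{cor:tail}, if $n\ge n_0(\alpha)$, $J=J_k([n])\ge6$ and $\mu^\star\le J^2/(100\sqrt L)$, then
\begin{equation}\label{eq:power}
AnyPwr_T\le\PP(R_n(T)\ge1)\le\alpha e^{-J^2/64}+2e^{-J\sqrt k/4}.
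\end{equation}
This leads to a second exact threshold.

\begin{theorem}\label{thm:power}
Fix $\delta,\alpha\in(0,1)$ and let $1\le m_n\le n/2$. Consider either the class $\G_n(m_n,\delta)$ with $r=\delta^2$, or the class $\Gs_n(m_n,\delta)$ with $r=\delta$. Then $AnyPwr_T\to0$ for all sequences of matrices in the class, all uniformly bounded means and all level $\alpha$ step-down MTPs $T$ if and only if
\[
\frac{\log(m_n/n^{1-r})}{(\log n)^{3/4}}\to\infty .
\]
\end{theorem}

\begin{pf}{Theorem \ref{thm:power}}
The condition is equivalent to $\Delta_n/L^{1/4}\to\infty$. If it holds, \eqref{eq:JD} provides $k$ with $J\to\infty$ and $J^2/\sqrt L\to\infty$, and \eqref{eq:power} applies.

If it fails, there is $A>0$ such that, along a subsequence, $m_n\le m_n'=\lceil n^{1-r}e^{d}\rceil$ with $d=AL^{3/4}$. For large $n$ we have $m_n'\le n/2$. Along the subsequence, Example \ref{ex:hub} or Example \ref{ex:per}, built with $m_n'$, belongs to the class. It has $\log b=rL-d+O(1)$ and $N_l\ge m_n'$. Choose the block with the largest $U_l$, and then the largest $\xi_{lj}$ in that block. The two families of variables are independent, so
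\begin{align*}
\max_iZ_i&\ge\sqrt{2r\log b}+\sqrt{2(1-r)\log m_n'}-o_\PP(1)\\
&=\sqrt{2L}\,\bigg[r\sqrt{1-\frac d{rL}}+(1-r)\sqrt{1+\frac d{(1-r)L}}\ \bigg]-o_\PP(1).
\end{align*}
The terms linear in $d/L$ cancel, so the bracket is $1-O(d^2/L^2)=1-O(L^{-1/2})$. Thus there is a constant $A_1>0$ such that $\max_iZ_i\ge\sqrt{2L}-A_1$ with probability tending to one. If all means equal $A_1$, then \eqref{eq:c} shows that $AnyPwr_{Holm}\to1$ along the subsequence.
\end{pf}

\begin{remark}
In the last construction, give the mean $A_1$ to only half of each block, and the mean zero to all other coordinates. The power still tends to one, while the FWER tends to zero by Theorem \ref{thm:sharp}. So no argument that bounds $V_n(T)$ by $R_n(T)$ can prove Theorem \ref{thm:sharp}.
\end{remark}

When $m_n$ exceeds the threshold by a power of $n$, a direct argument gives the exact worst-case exponent over $\G_n$.

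\begin{theorem}\label{thm:rate}
Fix $\delta,\alpha\in(0,1)$ and $\gamma\in(1-\delta^2,1)$. Put
\[
s^*=1-\delta\sqrt{1-\gamma}-\sqrt{\gamma(1-\delta^2)}>0,\qquad x_s=\frac{1-s-\sqrt{\gamma(1-\delta^2)}}\delta .
\]
Let $\pi_n(s)$ be the supremum of $\PP(R_n(Holm)\ge1)$ over $\Sigma_n\in\G_n(\lceil n^\gamma\rceil,\delta)$ and $\mu^\star\le s\sqrt{2L}$. Then $\pi_n(s)=n^{1-\gamma-x_s^2+o(1)}\to0$ for $0\le s<s^*$, and $\pi_n(s)\to1$ for $s>s^*$. In particular, the largest FWER under the global null is
\[
\pi_n(0)=n^{-(\sqrt\gamma-\sqrt{1-\delta^2})^2/\delta^2+o(1)}.
\]
\end{theorem}

\begin{pf}{Theorem \ref{thm:rate}}
The Cauchy--Schwarz inequality gives $s^*>0$, since $\gamma\ne1-\delta^2$. Let $0\le s<s^*$ and write $x=x_s$. Then $x>\sqrt{1-\gamma}$. Also $x<\delta(1-s)$, because $(1-s)^2(1-\delta^2)<\gamma$.

Draw $\lceil n^{1-\gamma}L\rceil+1$ independent uniform indices $j$. For a given $i$, the probability that none of them has $|\rho_{ij}|\ge\delta$ is less than $1/n$. Hence there is a set $H$ of at most $n^{1-\gamma+o(1)}$ indices such that every $Z_i$ has correlation at least $\delta$ with $Z_j$ or $-Z_j$ for some $j\in H$. Put $t=x\sqrt{2L}$ and $\tau=c_{\alpha,n}-s\sqrt{2L}$. Split according to whether $\max_{j\in H}|Z_j|>t$, and use Slepian's inequality in dimension two. With $U,\xi$ independent standard normal variables, this gives
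\[
\PP\Big(\max_iZ_i\ge\tau\Big)\le2|H|\,\Pb(t)+n\,\PP\big(U\le t,\ \delta U+\sqrt{1-\delta^2}\,\xi\ge\tau\big).
\]
For large $n$ we have $t<\delta\tau$. The last event is then a convex subset of the plane whose nearest point to the origin is the corner $\big(t,(\tau-\delta t)/\sqrt{1-\delta^2}\big)$. This point has squared norm $2L(x^2+\gamma+o(1))$. The set lies in a half-plane at the same distance from the origin, so its probability is at most $n^{-x^2-\gamma+o(1)}$. Both terms above are therefore at most $n^{1-\gamma-x^2+o(1)}$.

For the lower bound, take Example \ref{ex:hub} with all means equal to $s\sqrt{2L}$, and fix $\varepsilon>0$. The event $\max_lU_l\ge(x+\varepsilon)\sqrt{2L}$ has probability $n^{1-\gamma-(x+\varepsilon)^2+o(1)}$. Given this event, the largest $\xi_{lj}$ in the maximizing block is at least $\sqrt{2\gamma L}-o_\PP(1)$. The corresponding statistic is at least $(1+\delta\varepsilon)\sqrt{2L}-o_\PP(1)$, so Holm's procedure makes a rejection with conditional probability tending to one. Now let $\varepsilon\downarrow0$.

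If $s>s^*$, the same choice of block and member, without conditioning, gives $\max_iX_i\ge(1+s-s^*)\sqrt{2L}-o_\PP(1)$. Hence $\pi_n(s)\to1$.
\end{pf}

\section{Concluding Remarks}

The FWER of step-down procedures vanishes under far less dependence than a positive lower bound on the correlations. Theorem \ref{thm:sharp} gives the exact amount in terms of the number and the size of the large entries in each row. For fixed $\delta$, the FWER is forced to vanish once $\log(m_n/n^{1-r})$ is of larger order than $(\log n)^{1/2}$. The power against bounded means is forced to vanish only when it is of larger order than $(\log n)^{3/4}$.

Our necessity statements concern classes of matrices. We do not claim that (C) is necessary for an individual sequence $(\Sigma_n)$, and we leave open a characterization at that level. We have also not determined the thresholds when $\delta_n\to1$, or the stationary counterpart of the exponent in Theorem \ref{thm:rate}. The Benjamini--Hochberg procedure depends on intermediate order statistics and is not covered by our method.

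\end{document}
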